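# Learning Equilibrium by Observable Paradigm Shifts: A Threshold at Two-by-Two Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players in a repeated game hold stationary beliefs and play smooth perturbed best responses. Each redraws her belief at random after a Bayes factor has rejected it, so no belief is ever correct. We show that play nonetheless converges in probability to the set of perturbed equilibria in every 2×2 game. In every larger regular game it does not, provided in the 2×3 and 3×3 cases that new beliefs are drawn from generic densities. A deliberately weaker test restores convergence in time average in all two-player games. *Journal of Economic Literature* Classification: C73; D83.

Key Words: Repeated games; paradigm shifts; Bayes factors; absolute continuity; renewal theory.

## 1 Introduction

Norman (2012) proposes to replace the "grain of truth" of Kalai and Lehrer (1993) with rare paradigm shifts, in which a player discards her belief and draws another at random. He motivates them by Weinstein's (2011) finding that someone who considers such a shift unlikely has little exposure to a Dutch book. In his model, however, shifts are set off by a failure of approximate absolute continuity. This is a property of the opponents' strategies, which the player never sees. What happens if she must detect the failure from play?

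Absolute continuity has a natural observable counterpart, namely that a likelihood ratio stays bounded. We therefore let a player shift only after the Bayes factor against her belief has reached $1/\varepsilon$. By her own lights she will ever do so with probability at most $\varepsilon$, as Weinstein asks. Unlike Norman, we confine beliefs to stationary strategies, drawn from a density.

For two players, the answer turns on the size of the game. Convergence in probability holds in every 2×2 game (Theorem 1). It fails in every larger regular game, subject to a genericity condition on the densities in the 2×3 and 3×3 cases (Theorem 2). With at least four actions each, or at least four players, the fraction of time that beliefs spend away from equilibrium is bounded below however rare shifts are made (Proposition 1). The failure comes from the power of the test: a weaker one gives convergence in time average in every two-player game (Proposition 2).

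The intuition is a dimension count. A belief that is wrong by $e$ lasts about $e^{-2}$ periods. If the two beliefs have $D$ parameters between them, a fresh pair thus survives $t$ periods with probability roughly $t^{-D/2}$. The expected lull is infinite just when $D\le2$, as in Pólya's (1921) recurrence theorem, and long lulls then take up nearly all the time, as in Bouchaud's (1992) trap model. But the players do not shift together. An old belief withstands much contrary evidence, and meanwhile the opponent can search alone, in fewer dimensions. Most of our work goes into controlling this effect.

The closest earlier model is that of Foster and Young (2003), whose players also redraw rejected hypotheses; Yang and Wu (2025) use it to study equilibrium selection. Those tests use finite samples and tolerate small errors. Convergence is obtained by tightening parameters over time, as it is for regret testing in Germano and Lugosi (2007), whereas our rule is fixed and tolerates no error forever. Noguchi (2015) reaches approximate equilibrium without shifts, through specially constructed priors. The test we use is Robbins's (1970), and Capitaine et al. (2026) use related tests to enforce cooperation. Ba (2022) uses Bayes factors to trigger the paradigm shifts of a single agent with finitely many models; see also Cho and Kasa (2015). We know of no earlier result in which the size of the game decides whether such testing leads to equilibrium.

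## 2 Learning with Observable Paradigm Shifts

A finite two-person game $G$ is repeated with discounting and public observation of play. Player $i$ has action set $X_i$, with $|X_i|\ge2$, and her opponent is $j$. Actions are identified with vertices of the simplex $\Delta_i$, and $|\cdot|$ is the Euclidean norm.

A *belief* $b^i\in\Delta_j$ says that $j$ plays the mixture $b^i$ after every history. It has $d_i=|X_j|-1$ parameters. Player $i$ responds with the mixture $a_i=A_i(b^i)$, where $A_i:\Delta_j\to\operatorname{int}\Delta_i$ is a continuously differentiable *perturbed best response function*, such as the logit. Let $K$ be a Lipschitz constant for $A_1$ and $A_2$, and let $Q_i=A_j(\Delta_i)$ be the compact set of mixtures that $i$ can face. The set of *equilibria*,
$$\mathcal E=\{(b^1,b^2): b^1=A_2(b^2),\ b^2=A_1(b^1)\},$$
is nonempty by Brouwer's theorem. If the $A_i$ are $\eta$-best responses, each equilibrium yields an $\eta$-Nash equilibrium of the repeated game. Put $\Phi_i=A_j\circ A_i$, and call $D_i(b)=|b-\Phi_i(b)|$ the *defect* of a belief. It vanishes exactly on the set $\mathcal E_i$ of $i$'s equilibrium beliefs.

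Fix $\varepsilon,\pi\in(0,1)$, and densities $f_i,w_i$ on $\Delta_j$ that are bounded above and away from zero. Date $t$ is the end of period $t$. At date 0 each player draws a belief from $f_i$. Having seen the opposing actions $y_1,\dots,y_t$ since adopting $b$, she computes the *Bayes factor*
$$\Lambda_t=\int\prod_{k\le t}\frac{q(y_k)}{b(y_k)}\,w_i(q)\,dq .$$
An *alarm* is raised when first $\Lambda_t\ge1/\varepsilon$. At that date and each later one she *shifts* with probability $\pi$, drawing a new belief independently from $f_i$ and starting the test afresh. Under her belief $\Lambda_t$ is a nonnegative martingale with mean one, so she gives probability at most $\varepsilon$ to an alarm.

Each drawn belief is a *paradigm*. Its *age* is the number of periods for which it has been held, and its final age is its *lifetime*. Its *incumbent* is the opponent's paradigm in its first period. Positive constants $c,C$ may change from line to line and, unless we say otherwise, depend on the primitives.

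**Lemma 1** *Let $Y_t=\sum_{k\le t}(y_k-b)$ and $d=d_i$.*

*(i) If $\Lambda_t<1/\varepsilon$, then $|Y_t|\le h(t):=C\sqrt{t(\log(1/\varepsilon)+\log 2t)}$, with $C$ independent of $\varepsilon$ and $\pi$.*

*(ii) $\Lambda_t\le Ct^{-d/2}\exp\big(|Y_t|^2/(t\min_x b(x))\big)$.*

**Proof.** With $\bar y$ the empirical distribution and KL the relative entropy,
$$\Lambda_t=\exp(t\,\mathrm{KL}(\bar y\|b))\int\exp(-t\,\mathrm{KL}(\bar y\|q))\,w_i(q)\,dq .$$
We have $|p-q|^2/2\le \mathrm{KL}(p\|q)\le|p-q|^2/\min_xq(x)$. The integral is therefore at most $Ct^{-d/2}$, and by Dirichlet's formula it is at least $c(t+1)^{-d}$. Both claims follow. ■

In the *frozen experiment* against $q\in Q_i$, the opponent plays $q$ forever. Player $i$'s successive beliefs and lifetimes $(b_k,T_k)$ are then i.i.d. copies of a pair $(b,T)$. For as long as $j$ keeps one paradigm, the paradigms drawn by $i$ can be coupled to coincide with those of a frozen experiment. We use this coupling without further comment.

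**Lemma 2** *Let $e=|b-q|$ and $d=d_i$. Uniformly in $q\in Q_i$:*

*(i) if $t$ is large and $e\le c\sqrt{\log t/t}$, then $\Pr(\text{no alarm by age }t\mid b)\ge(1-\varepsilon)/2$;*

*(ii) if $e\ge C\sqrt{\log(2t)/t}$, then $\Pr(T>t\mid b)\le C\exp(-cte^2)$;*

*(iii) $ct^{-d/2}\le\Pr(T>t)\le C(\log(2t)/t)^{d/2}$ for all $t\ge1$.*

**Proof.** (i) Fix a small $\theta>0$. Hoeffding's maximal inequality on dyadic blocks gives a $k_0$ such that, except with probability $(1-\varepsilon)/4$,
$$\Big|\sum_{l\le k}(y_l-q)\Big|\le\theta\sqrt{k\log k}\quad\text{for all }k\ge k_0 .$$
If $e\le\theta\sqrt{\log t/t}$, Lemma 1(ii) then gives $\Lambda_k\le Ck^{-1/2+C\theta^2}<1/\varepsilon$ for $k_0\le k\le t$, after enlarging $k_0$. An alarm before age $k_0$ has probability at most $\varepsilon+Ck_0e$, and $e\to0$ as $t\to\infty$.

(ii) If there is no alarm by age $\lceil t/2\rceil$, Lemma 1(i) puts the empirical distribution at that age at least $e/2$ from $q$. Apply Hoeffding's inequality to this event, and the geometric tail to the delay after an alarm.

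(iii) Integrate (i) and (ii) over $b$. ■

In particular, for $\ell\ge2$, the mean $\mathrm E\min(T,\ell)$ is at most $C\sqrt{\ell\log\ell}$ if $d=1$, and at most $C\log^2\ell$ if $d=2$. We shall combine this with the Chernoff bound
$$\Pr\Big(\sum_{k\le m}\min(T_k,\ell)\ge x\Big)\le\exp\Big(\frac{2m\,\mathrm E\min(T,\ell)-x}{\ell}\Big).\tag{1}$$

Now return to the game, and consider a stretch of $R\ge2$ periods that begins at a stopping time. An event is *negligible* if its probability is $O(R^{-p})$ for every $p$, conditionally on and uniformly in everything before the stretch, including the two beliefs with which it begins.

**Lemma 3** *Let $H(x)=C\sqrt x\log x$. The following holds outside a negligible event. If a paradigm $b$ of player $i$ is held throughout an interval $I$ of the stretch, and has age $\alpha$ when the stretch begins ($\alpha=0$ if it is born later), then*
$$\Big|\sum_{t\in I}(a_j^t-b)\Big|\le H(R+\alpha).\tag{2}$$
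*Hence, if paradigms $b^1,b^2$ with initial ages at most $\alpha$ are held together for $\ell$ periods of the stretch, then*
$$D_1(b^1),\,D_2(b^2)\le(1+K)H(R+\alpha)/\ell.\tag{3}$$

**Proof.** By Azuma's inequality, outside a negligible event the sums of realized actions and of mixtures differ by at most $\sqrt R\log R$ on every interval. It is also negligible that a paradigm is kept under alarm for $\log^2R$ periods of the stretch. On the part of $I$ before the alarm, Lemma 1(i) bounds the sum of $y_t-b$ by $2h(R+\alpha)$. This proves (2). For (3), note that (2) bounds both $|b^1-A_2(b^2)|$ and $|b^2-A_1(b^1)|$ by $H(R+\alpha)/\ell$. ■

In the next lemma, and in Lemmas 5 and 6, the stretch begins at the birth of the paradigm in question.

**Lemma 4** *Suppose $d_j\le2$, and fix $s\in(0,1/100]$. Let $i$ draw $b$ when its incumbent $b'$ has age $\alpha$. Outside a negligible event, if $b$ lasts $R$ periods then one of the following holds:*

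*(a) $b'$ is held for at least $R/2$ of them, $|b-A_j(b')|\le2H(R)/R$, and $|b'-A_i(b)|\le2H(R+\alpha)/R$;*

*(b) $D_i(b)\le R^{s-1/2}$.*

**Proof.** If $b'$ is held for $R/2$ periods, (2) gives (a). Otherwise consider $j$'s subsequent paradigms, frozen against $A_i(b)$. Let $\ell=R^{1-s/2}$ and $m=\lceil\log^2R/\Pr(T>\ell)\rceil$. Outside a negligible event, one of the first $m$ lifetimes exceeds $\ell$. By Lemma 2(iii), $m\,\mathrm E\min(T,\ell)\le C\ell\log^4R$. So by (1), outside a negligible event the first such life begins within $R/4$ periods. It then overlaps $b$ for $\ell$ periods of the stretch, and (3) gives (b) for large $R$. ■

## 3 Equilibrium Convergence in 2×2 Games

**Theorem 1** *If each player has two actions, then the distance from the players' beliefs to $\mathcal E$ tends to zero in probability. Almost surely, however, no belief is ever correct and this distance does not tend to zero.*

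**Proof.** *Step 1: simultaneous shifts become unlikely.* Fix an equilibrium and a large $t$. With probability at least $c/t$, two fresh beliefs both lie within $t^{-1/2}$ of their equilibrium values. Each is then within $(1+K)t^{-1/2}$ of the opposing mixture. Until someone shifts, the two tests use independent data, so by Lemma 2(i) nobody shifts for $t$ periods with probability at least $c/t$.

The process regenerates at each simultaneous shift. We have just shown that the time between regenerations, which may be infinite, has infinite mean. By the renewal theorem (Feller 1968, Chapter XIII), the probability of a simultaneous shift at date $t$ tends to zero.

*Step 2: for each $L$, the probability that both ages are at most $L$ at date $t$ tends to zero.* Choose $L'$ with $L'/2-L>h(L+L')$. Suppose that for the next $L'$ periods each player repeats an action to which the other's belief gives probability at most $1/2$, and that nobody shifts before date $t+L'$. By Lemma 1(i), both alarms have been raised by that date. Thus a simultaneous shift at $t+L'$ has conditional probability at least some $c_L>0$, and Step 1 applies.

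*Step 3: the probability that $i$ shifts at date $t$ tends to zero.* We need two facts about a frozen opponent.

First, let $u_n(q)$ be the probability of a draw at date $n$ in the frozen experiment. We claim that $\lambda:=\limsup_n\sup_qu_n(q)$ is zero, and adapt the classical proof of the renewal theorem. Take $n_r\to\infty$ and $q_r$ with $u_{n_r}(q_r)\to\lambda$. Lifetimes are tight uniformly in $q$. Forcing an alarm as in Step 2 shows that $\inf_q\Pr(T=k)>0$ for each $k$ from some $k_1$ on. The equation $u_n=\sum_k\Pr(T=k)u_{n-k}$ therefore implies $u_{n_r-k}(q_r)\to\lambda$ for each $k\ge k_1$. Since $\sum_{k=0}^nu_{n-k}\Pr(T>k)=1$, Lemma 2(iii) gives $\lambda\sum_{k=k_1}^{k_2}ck^{-1/2}\le1$ for all $k_2$. So $\lambda=0$.

Second, let $v(n)$ be the supremum, over $q$ and over all states of a paradigm, of the probability that it ends exactly $n$ periods later. We claim that $v(n)\to0$. Identify $b$ with the probability of the first action, and write $\Lambda_t(k)$ for the Bayes factor after $k$ occurrences of it. This is convex in $k$, so $\{k:\Lambda_t(k)<1/\varepsilon\}$ is an interval. Moreover,
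$$\Lambda_{t-1}(k)=b\Lambda_t(k+1)+(1-b)\Lambda_t(k).$$
A first alarm at age $t$ thus requires that exactly one of $k,k+1$ lie in that interval, where $k$ is the count at age $t-1$. At most two counts qualify. By the binomial bound, a first alarm exactly $n$ periods ahead has probability at most $C/\sqrt n$. Convolving with the geometric delay proves the claim.

Now suppose that $i$ shifts at date $t$. If $j$ shifts in $(t-L,t]$, then both ages are at most $L$, which is unlikely by Step 2. Otherwise $i$ has faced a frozen opponent since date $t-L$. Conditioning on her first shift after that date bounds the probability of this case by
$$\sup_{n\ge M,\,q}u_n(q)+M\sup_{n>L-M}v(n)$$
for any $M<L$. Let $t$, then $L$, then $M$ tend to infinity.

*Step 4: old beliefs are near equilibrium.* Fix a large $L$. By Step 3, both ages are at least $L$ at date $t$ with probability tending to one. Take $s=1/100$, and exclude the negligible events of Lemmas 3 and 4 for all $R\ge L$ and all paradigms born at dates in $[t-2R,t]$. This costs probability at most $\sum_{R\ge L}CR\cdot R^{-3}\le C/L$.

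Call a paradigm *$R$-anomalous* if $R\ge L$, it is born in $[t-2R,t]$, it lasts at least $R$ periods, and its defect exceeds $R^{-1/10}$. Such a paradigm $b$ satisfies Lemma 4(a). Since $D_i(b)\le|b-A_j(b')|+K|b'-A_i(b)|$, we get $|b'-A_i(b)|\ge cR^{-1/10}$. Hence $H(R+\alpha)\ge cR^{9/10}$, and so $\alpha\ge R^{3/2}\ge2R$. Also
$$D_j(b')\ge|b'-A_i(b)|-K|b-A_j(b')|\ge cR^{-1/10}>\alpha^{-1/10}.$$
So the incumbent is $\alpha$-anomalous, and it was born strictly earlier. This regress cannot continue past date 0, so there are no anomalous paradigms.

Both current defects are therefore at most $L^{-1/10}$. The younger paradigm, say $b^i$ with age $R\ge L$, has faced $A_j(b^j)$ all its life, so $|b^i-A_j(b^j)|\le H(R)/R$ by (2). Then $|b^j-A_i(b^i)|\le L^{-1/10}+KH(R)/R$. By compactness, the beliefs are as close to $\mathcal E$ as we wish when $L$ is large.

Finally, the draws are independent and have densities, so almost surely no draw of $i$ equals the response to any draw of $j$. By Lemma 2(iii), every draw is followed by another. Some player's draws are therefore dense in her simplex, whereas $\mathcal E_i$ is a compact subset of its interior. ■

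## 4 Larger Games

Call the game *regular* if, at every equilibrium, the derivatives of $A_1$ and $A_2$ are nonzero and $I-\Phi_1'$ is invertible (equivalently, $I-\Phi_2'$ is). For logit responses of any given precision, almost all payoffs give a regular game. Indeed, $A_i'\ne0$ unless $i$'s payoff differences ignore $j$'s action. Adding a constant to the payoff of each action translates the equilibrium equations in log-odds coordinates, so Sard's theorem gives invertibility.

In a regular game $\mathcal E$ is finite and $D_i(b)\ge c\operatorname{dist}(b,\mathcal E_i)$. A fresh draw therefore satisfies
$$\Pr(D_i(b)\le\delta)\le C\delta^{d_i}.\tag{4}$$

When $d_i=2$, define in the frozen experiment
$$W=T\,(A_i(b)-A_i(q)),\qquad\beta_i(q)=\mathrm E\,W.$$
This is the total displacement of $i$'s play caused by one mistaken paradigm. Lemma 2(ii) gives $\mathrm E[|W|^{3/2}\mid b]\le C(e^{-1}\log(3/e))^{3/2}$, which is integrable in two dimensions. So $\mathrm E|W|^{3/2}$ is bounded uniformly in $q$. Since lifetimes are uniformly tight and each $\Pr(T=t\mid b)$ is continuous in $q$, the function $\beta_i$ is continuous.

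Call $f_i$ *unbalanced* if $\beta_i(q)\ne0$ for all $q\in\mathcal E_i$. In a regular game, with the other primitives fixed, each of these finitely many vectors is a continuous linear function of $f_i$. None is identically zero, because $A_i$ is not constant. The unbalanced densities are thus open and dense in the sup norm.

**Theorem 2** *Let the game be regular, and let some player have at least three actions. If it is 2×3 or 3×3, suppose also that $f_i$ is unbalanced whenever $d_i=2$. Then there is a $\delta>0$ such that, almost surely, the periods in which the players' mixtures are more than $\delta$ from those of every equilibrium have positive upper density. Neither play nor beliefs converge in probability to the equilibrium set.*

The 2×3 and 3×3 cases need two lemmas, which show that one player's search wears out the other's paradigm.

**Lemma 5** *Let the game be regular, $d_i=2$ and $f_i$ unbalanced. For any paradigm $b'$ of $j$, outside a negligible event:*

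*(i) player $i$ shifts at most $R^{4/5}$ times in those periods of the stretch in which $b'$ is held;*

*(ii) if $b'$ lasts $R$ periods, a single paradigm of $i$ is held for at least $R^{9/10}$ of them.*

**Proof.** Let $q=A_j(b')$ and $m=\lfloor R^{4/5}\rfloor$, and work outside the negligible event of Lemma 3. If (i) fails, $i$ completes the first $m$ lives of a frozen experiment against $q$ within the stretch, while $b'$ is held.

Suppose first that $D_j(b')>(1+K)H(R)R^{-3/4}$. By (3), none of these lives exceeds $R^{3/4}$. This has probability at most $(1-cR^{-3/4})^m$, which is negligible.

Otherwise $q$ is within $o(1)$ of $\mathcal E_i$, so $|\beta_i(q)|\ge c$. Since $A_i(q)=\Phi_j(b')$, applying (2) to $b'$ gives
$$\Big|\sum_{k\le m}W_k\Big|\le H(R)+R\,D_j(b')=o(m).$$
Applying (2) to each $b_k$ gives $|W_k|\le KH(R)$. But the i.i.d. variables $W_k\mathbf 1\{|W_k|\le KH(R)\}$ have mean $\beta_i(q)+o(1)$ and second moment at most $CH(R)$. By Bernstein's inequality, their sum is this small with probability at most $C\exp(-cm/H(R))$. This proves (i).

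If (i) holds and (ii) fails, the stretch is covered by the incumbent of $b'$ and at most $m$ further paradigms, each held for fewer than $\ell=R^{9/10}$ of its periods. Then $\sum_{k\le m}\min(T_k,\ell)\ge R-\ell$, which is negligible by (1). ■

**Lemma 6** *Let the game be regular. Suppose that $d_j=1$, or that $d_j=2$ and $f_j$ is unbalanced. There is a $\kappa>0$ such that, for any paradigm $b$ of $i$ with small enough defect, the conditional probability that its incumbent ends within $\sqrt R$ periods and yet $b$ lasts $R$ periods is at most $CR^{-\kappa}$.*

**Proof.** If $d_j=2$, apply Lemma 5 with the players exchanged. Outside a negligible event, one of $j$'s next $R^{4/5}$ paradigms must last $R^{9/10}$ periods. This has probability at most $CR^{-1/10}\log R$.

Let $d_j=1$, and let $b$ be kept forever. Since the delay after an alarm is geometric, it suffices to bound the probability that $b$ raises no alarm by age $R/2$. Identify $\Delta_i$ with $[0,1]$ and put $q=A_i(b)$, which is close to a point where $A_j'\ne0$. Let $v$ be a unit vector parallel to that derivative, with sign chosen so that $v\cdot(A_j(q)-b)\ge0$. After relabeling $i$'s actions if necessary,
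$$v\cdot(A_j(q+e)-b)\ge ce\quad\text{for all small }e\ge0 .$$
Let $Z_k$ be the sum of $v\cdot(y_t-b)$ over the $k$th life in $j$'s frozen experiment, where $y_t$ is $j$'s action. The triples $(b_k,T_k,Z_k)$ are i.i.d.

Take $\ell$ large and $e=c_1\sqrt{\log\ell/\ell}$. Call life $k$ *special* if
$$b_k\in[q+e,q+2e],\qquad\ell<T_k\le C_1\ell,\qquad Z_k\ge z:=c_2\sqrt{\ell\log\ell},$$
and *ordinary* otherwise. For small $c_1$ and large $C_1$, Lemma 2(i) and (ii) show that the second condition has probability bounded below given the first. Given $b_k$, player $j$'s own actions are independent of $T_k$. So, given values of $b_k,T_k$ that meet the first two conditions, $Z_k$ has mean at least $ce\ell$ and variance at most $C\ell$. For small $c_2$, a life is therefore special with probability $p\in[ce,Ce]$.

Let $m=\lceil1/p\rceil$. For $u\ge1$, Markov's inequality gives
$$\Pr(T_1+\dots+T_{2m}\ge u\ell)\le\frac{2m\,\mathrm E\min(T,u\ell)}{u\ell}\le Cu^{-1/3}.\tag{5}$$
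Let $U$ and $V$ be the sums of $T_k$ and of $Z_k$ over the first $m$ ordinary lives. Their joint law does not depend on which lives are special. The first $m$ lives are all ordinary with probability bounded below, so (5) yields a $C_2$ with $\Pr(U\le C_2\ell)\ge1/2$. Choose an integer $M$, independent of $\ell$, such that for all large $\ell$
$$Mz>2h_0,\qquad\text{where }h_0=h((1+C_2+MC_1)\ell).$$
This is possible because $h_0\le C\sqrt{M\ell\log\ell}$ once $\ell\ge M$.

A *trial* consists of $m+M\le2m$ consecutive lives, begun when $b$ has age at most $\ell$. Let $x$ be the sum of $v\cdot(y_t-b)$ from the birth of $b$ to the start of the trial. One of the two events
$$\{U\le C_2\ell,\ x+V<-h_0\},\qquad\{U\le C_2\ell,\ x+V\ge-h_0\}$$
has probability at least $1/4$. By Lemma 1(i), the first forces an alarm if the first $m$ lives are ordinary. The second forces one if exactly $M$ of the $m+M$ lives are special. Since $mp\to1$, both patterns have probability bounded below. So, whatever the past, an alarm has been raised by the end of the trial with probability at least some $c_0>0$.

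Run trials in succession from the end of the incumbent. Use $\ell_0=\sqrt R$ for the first, and let $\ell_{k+1}$ be $\ell_k$ plus the length of the trial run with $\ell_k$. By (5), for small $\gamma>0$ the conditional mean of $(\ell_{k+1}/\ell_k)^\gamma$ is at most $1+c_0/2$. As this ratio is at least one,
$$\mathrm E[\ell_k^\gamma;\ \text{no alarm by the end of }k\text{ trials}]\le(1-c_0/2)^kR^{\gamma/2}.$$
If there is no alarm by age $R/2$, then for some $k\ge0$ there is none by the end of $k$ trials and $\ell_{k+1}>R/2$. Markov's inequality, summed over $k$, bounds the probability of this by $CR^{-\gamma/2}$. ■

**Proof of Theorem 2.** Label the players so that $d_i\ge d_j$; then $d_i\ge2$. List all draws in chronological order, putting $j$'s first when two are simultaneous. Let $S_N$ be the date of the $N$th. We shall show that
$$\mathrm E\,S_N\le CN.\tag{6}$$

If $d_j\ge3$, each gap between successive dates of draws is at most the frozen lifetime of the paradigm drawn last. This has bounded mean by Lemma 2(iii), and (6) follows.

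Suppose $d_j\le2$. Let $\nu(R)$ be the expected number of $i$'s paradigms, among the first $N$ draws, that last at least $R$ periods. Player $i$'s paradigms among these draws cover all periods up to $S_N$, so $\mathrm E\,S_N\le\sum_{R\ge1}\nu(R)$. By Lemma 4, outside a negligible event a draw can last $R$ periods only if it is within $2H(R)/R$ of the incumbent's mixture or has defect at most $R^{s-1/2}$. By (4), whatever the past,
$$\Pr(i\text{'s new paradigm lasts }R\text{ periods})\le CR^{d_i(s-1/2)}.\tag{7}$$
If $d_i\ge3$ this is summable, and (6) follows.

There remains $d_i=2$, where (7) gives only $\nu(R)\le CNR^{2s-1}$. Call a draw by $i$ *sheltered* if its incumbent has age at least $R^{1/8}$ or defect at most $R^{-1/5}$. We first show that few draws are sheltered.

Consider those of $i$'s draws, among the first $N$, whose incumbents have age in $[\alpha,2\alpha)$. By Lemma 5, outside a negligible event each such incumbent accounts for at most $(2\alpha)^{4/5}$ of them, and shares $\alpha^{9/10}$ of its first $\alpha$ periods with an earlier paradigm of $i$. The incumbent is still held in the last period of that paradigm, so distinct incumbents give distinct paradigms of $i$. On its negligible event, each of the at most $N$ incumbents accounts for at most $2\alpha$ draws. The expected number of these draws is therefore at most
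$$C\alpha^{4/5}\nu(\alpha^{9/10})+CN/\alpha\le CN\alpha^{-1/20}.$$
Summing over dyadic ranges of ages from $R^{1/8}$ upward gives $CNR^{-1/160}$. By (4), younger incumbents with defect at most $R^{-1/5}$ account on average for at most $CNR^{-1/5}R^{1/8}$ draws, which is smaller. Whether a draw is sheltered is known before it is made. So by (7), sheltered draws contribute at most $CNR^{2s-1-1/160}$ to $\nu(R)$.

Now let an unsheltered draw $b$ last $R$ periods. Outside a negligible event its incumbent ends within $\sqrt R$ periods. Otherwise (3), applied to the first $\lfloor\sqrt R\rfloor$ periods, would bound the incumbent's defect by $CR^{-1/4}\log R<R^{-1/5}$. Lemma 4 then gives $D_i(b)\le R^{s-1/2}$. By (4) and Lemma 6, unsheltered draws contribute at most $CNR^{2s-1-\kappa}$ to $\nu(R)$. Since $\kappa$ does not depend on $s$, we may choose $2s<\min(\kappa,1/160)$. Then $\sum_R\nu(R)\le CN$, which proves (6).

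Each $A_i$ is continuous and nonconstant, and $\mathcal E$ is finite. So for some $\delta>0$, every draw has conditional probability at least $c$ of putting next period's play more than $\delta$ from every equilibrium. Almost surely, for all large $N$ there are at least $cN/4$ such periods by date $S_N+1$. By (6) and Fatou's lemma, $\liminf S_N/N<\infty$ almost surely, which gives positive upper density. By (6) and Markov's inequality, $S_N\le2CN$ with probability at least $1/2$. The expected fraction of such periods therefore does not tend to zero, so play does not converge in probability. Since the $A_i$ are Lipschitz, neither do beliefs. ■

We have not determined whether the assumption of unbalanced densities can be dropped.

One might hope that the failure becomes slight as shifts are made rare. In large enough games it does not. For the next result only, allow $n$ players. A belief of $i$ is a point of $\prod_{j\ne i}\Delta_j$, the densities $f_i,w_i$ live on that product, $d_i=\sum_{j\ne i}(|X_j|-1)$, and an equilibrium is a profile of correct beliefs.

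**Proposition 1** *Suppose $d_i\ge3$ for every $i$, as is the case with at least four actions each or at least four players. There is a $\delta>0$, independent of $\varepsilon$ and $\pi$, such that almost surely the periods in which beliefs are more than $\delta$ from $\mathcal E$ have lower density at least $\delta$.*

**Proof.** Constants here do not depend on $\varepsilon$ or $\pi$. Let $\Theta=\log(1/\varepsilon)+1/\pi$. Lemma 1(i) still holds, by Dirichlet's formula for each opponent. In a frozen experiment the data are independent of $b$, so there is no alarm by age $t$ with probability at most $C\min\{1,(h(t)/t)^3\}$. Hence $\mathrm E\,T\le C\Theta$, and for fixed $\varepsilon,\pi$ the moment $\mathrm E\,T^{5/4}$ is bounded uniformly in $q$. As gaps between draws are bounded by frozen lifetimes, the strong law for martingale differences gives $\limsup S_N/N\le C\Theta$.

Choose for each $i$ a closed ball of interior beliefs, disjoint from the compact set of mixtures that she can face. For $b$ in this ball, $\Lambda_t\le C^t$ whatever the data, so an alarm takes at least $c\log(1/\varepsilon)$ periods. The delay after it is an independent geometric variable. By the strong law, eventually at least $cN$ of the first $N$ draws lie in these balls and last at least $c\Theta$ periods. All but $n$ of them have ended by $S_N$, and at most $n$ are held at once. So they occupy at least $cN\Theta$ of the first $S_N$ periods, while $S_{N+1}\le CN\Theta$ eventually. ■

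What does help is a threshold that rises with the age of the paradigm. The subjective probability of a shift remains at most $\varepsilon$, and every false belief about a frozen opponent is still rejected.

**Proposition 2** *Let the alarm instead be raised when $\Lambda_t\ge\varepsilon^{-1}\exp(t/\log(t+2))$. Then, in every two-player game, the expected distance from beliefs to $\mathcal E$, averaged over the first $t$ periods, tends to zero.*

**Proof.** Lemma 1(i) now holds with an increasing $h(t)=o(t)$. Let $\gamma=1/(d_1+d_2)$. The proof of Lemma 2(i) applies whenever $e\le t^{-\gamma}$, since it gives $\log\Lambda_k\le C(\log k+k^{1-2\gamma})$ for $k_0\le k\le t$. Thus a fresh pair of beliefs survives $t$ periods with probability at least $c/t$, as does a single belief against a frozen opponent. Steps 1 and 2 of the proof of Theorem 1 follow as before.

Let $N_t$ count the draws up to date $t$. A paradigm lasts at least $\min(T,L)$ periods, with $T$ its frozen lifetime, unless the opponent shifts first. In that case both ages are at most $L$, which by Step 2 affects $o(t)$ draws on average. Since $\mathrm E\min(T,L)\ge c\log L$, we get $c\log L\cdot\mathrm E N_t\le2t+o(t)$ for every $L$. Hence $\mathrm EN_t=o(t)$.

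Truncate all lives at date $t$. For a paradigm $b$ of $i$ with life $J$, let $\Gamma$ be the maximum of $|\sum_{\tau\in I}(a_j^\tau-b)|$ over intervals $I\subseteq J$. It is at most the sum of three terms:

- $2h(|J|)$;
- a constant times one plus the delay after the alarm;
- the largest discrepancy, on an interval of $J$, between the sums of $j$'s actions and mixtures.

Summed over paradigms, the first two have expectation $o(t)$, because $h(x)=o(x)$ and $\mathrm EN_t=o(t)$. Cutting time into blocks of length $L$ bounds the expected sum of the third by $Ct/\sqrt L+CL\,\mathrm EN_t$. So $\mathrm E\sum\Gamma=o(t)$.

Call $|b-a_j^\tau|$ the paradigm's *error* in period $\tau$, and call the part of its life before anyone next shifts its *opening*. The error is constant during the opening, and so sums to at most $\Gamma$ there. In the remainder $J'$ of its life, the opponent's paradigm is always in its own opening, with some error $e_\tau$. There $|a_j^\tau-\Phi_i(b)|\le Ke_\tau$, so
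$$|J'|\,D_i(b)\le\Gamma+K\sum_{\tau\in J'}e_\tau ,$$
and the errors of $b$ on $J'$ sum to at most $\Gamma+2K\sum_{J'}e_\tau$. The total error of both players up to date $t$ is therefore at most $C\sum\Gamma$. Both errors vanish only on $\mathcal E$, so compactness completes the proof. ■
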